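# Bounding the Rademacher Complexity of Fourier Neural Operators on Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fourier neural operator (FNO) has a separate weight matrix for every Fourier mode, and it is usually trained on inputs drawn from a Gaussian random field. We show that on such inputs the modes are statistically almost free. Consider FNOs of fixed depth and width, with a smooth activation such as GeLU, bounded layer norms, and any number of modes. Suppose the input is a stationary Gaussian field of Matérn type, with smoothness $s>0$ and correlation length $\ell$. Then the Rademacher complexity and the generalization error on $m$ samples are $O(m^{-1/2+\delta}\sqrt{\log(2/\ell)})$ for every $\delta>0$, uniformly in the resolution. The labels need only a bounded fourth moment. The exponent $1/2$ is optimal, and it depends neither on $s$ nor on the dimension $d$. In contrast, for a non-Gaussian stationary input with the same covariance, every learning rule has worst-case error at least of order $\min\{1,(m\ell^d)^{-2s/(d+2s)}\}$. The proof averages out the input one frequency shell at a time.

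## 1 Introduction

The FNO (Li et al., 2021) is a standard model for learning solution operators of PDEs. It often has millions of parameters and is trained on about a thousand examples. Kim and Kang (2022) asked how its generalization error depends on the number of modes. They bounded its Rademacher complexity by a product of group norms, with a power of the number of modes for each layer. Their complexity term does not decay with the sample size. They closed by asking for complexity bounds that use information about the data.

We answer this question for the kind of data used in their experiments and in many benchmarks, namely Gaussian random fields. The question is most pressing when the field is rough, or when the domain is much larger than the correlation length. A large number of modes then carry energy, so truncating the model does not give a good bound.

### 1.1 Overview of FNOs

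An FNO lifts an input field to $H$ channels, applies $D$ Fourier layers, and projects to the output. Each Fourier layer is a translation-invariant linear map followed by a pointwise activation. With frequency cutoff $k_{max}$ in dimension $d$, there are about $DH^2k_{max}^d$ parameters. We fix $D$ and $H$, and allow $k_{max}$ and the grid to be arbitrary. We assume no decay or regularity of the weights across frequencies.

### 1.2 PAC learning of FNOs

Kovachki et al. (2024) bound the metric entropy of FNOs by a quantity of order $k_{max}^d$, up to logarithms. Chandramoorthy et al. (2026) combine entropy bounds with approximation results for dissipative PDEs. Their rates depend on the smoothness of the inputs and on $d$. Benitez et al. (2023) bound the Rademacher complexity of neural operators whose kernels are regular. Taniguchi and Sonoda (2026) obtain a bound independent of the cutoff for Picard-type FNOs, in which the multipliers are fixed.

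The closest result for trained multipliers is due to Subedi and Tewari (2024). They prove the rate $m^{-1/2}$ for one linear layer on $H^s$ data with $s>d/2$. Diagonal linear operators are also treated by de Hoop et al. (2023).

The closest idea is that of Bubeck and Sellke (2021): concentration of a high-dimensional input can offset a large number of parameters. It does not apply directly to a decaying spectrum. Concentration is governed by the few modes of largest variance, whereas the parameter count is governed by the highest relevant frequency.

### 1.3 Our Contributions

We prove that, for Gaussian inputs of any smoothness $s>0$ in any dimension,

$$\mathbb E\sup_{h}|\mathcal L_{\mathcal D}(h)-\mathcal L_S(h)|\le C_\delta\, m^{-1/2+\delta}\sqrt{\log(2/\ell)}$$

(Theorems 1 and 2). The supremum runs over deep nonlinear FNOs with any number of modes. The target operator need not be continuous or translation equivariant, and the labels may be noisy.

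Section 4 shows that the exponent is optimal and that no argument based only on the covariance can give this result. For a Kolmogorov spectrum ($d=3$, $s=1/3$), a non-Gaussian law can force the error $m^{-2/11}$, while the Gaussian law gives $m^{-1/2+\delta}$. Likewise, a non-Gaussian law can force a sample size proportional to the volume $\ell^{-d}$, while a nearly logarithmic sample size suffices in the Gaussian case.

The proof has three parts.

1. We average the network over the highest frequency shell of its input. The result is described by convex combinations of larger FNOs, still of bounded size, that act only on the lower shells (Lemma 5). This removes the high-frequency weights from the parameter count.
2. Weights chosen after seeing the data can focus a sample into a spike. Induction over the shells shows that only a small part of the data can be focused (Lemma 6).
3. To handle arbitrary labels, we compare the complexity of a network with that of its backpropagation network, and iterate (Lemma 7).

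Averaging shell by shell is borrowed from the renormalization group (Wilson and Kogut, 1974). The combination of Maurey's sampling with chaining follows Rudelson and Vershynin (2008) and Krahmer et al. (2014).

## 2 Preliminary

**Notation.** Let $G=(\mathbb Z/N)^d$ be the grid. A *field* is a map $v:G\to\mathbb R^n$, with norm $\|v\|^2=N^{-d}\sum_x|v(x)|^2$. A *batch* is a tuple $v=(v_1,\dots,v_m)$ of fields, where $m\ge2$, with norm $\|v\|^2=\frac1m\sum_i\|v_i\|^2$. Inner products are normalized in the same way, and $\|v\|_\infty$ is the largest absolute entry. Operators act on batches sample by sample. The symbol $\|\cdot\|_{L^p}$ always refers to the probability space.

**Fourier transform.** Put $e_k(x)=e^{2\pi\mathrm i k\cdot x/N}$ and $\hat v(k)=N^{-d}\sum_xv(x)\overline{e_k(x)}$. Let $|k|$ be the smallest maximum norm of an integer representative of $k$. A field has *bandwidth* $\Omega$ if $\hat v(k)=0$ for $|k|>\Omega$. The corresponding projections are $\Pi_{\le\Omega}$ and $\Pi_{>\Omega}$.

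A *multiplier* is a translation-invariant linear map $T$ between spaces of fields. It has a matrix symbol $\hat T(k)$, and $\|T\|=\max_k\|\hat T(k)\|$.

**Definition 1 (Hypothesis class).** Fix $D,H,d_a,d_u$ and $B\ge1$. Let $\sigma$ be smooth, with each derivative of positive order bounded. The class $\mathcal H$ consists of the maps

$$v_0=Pa,\qquad v_t=\sigma(T_tv_{t-1}+b_t)\quad(1\le t\le D),\qquad h(a)=Qv_D.$$

Here $a$, $v_t$ and $h(a)$ have $d_a$, $H$ and $d_u$ channels. The matrices $P,Q$, the multipliers $T_t$ and the constant biases $b_t$ have norm at most $B$.

GeLU, SiLU, softplus and tanh are allowed. A pointwise linear map or periodic CNN layer, added to a truncated Fourier layer, is a multiplier. At fixed width, every $(p,q)$ group norm of Kim and Kang (2022) controls the operator norm of the Fourier weights.

**Definition 2 (Gaussian inputs).** For $s>0$ and $0<\ell\le1$, let

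$$\mu_k=\ell^d(1+\ell|k|)^{-d-2s}.$$

A centered stationary Gaussian field $a$ is *admissible* if $\mathbb E|\hat a(k)|^2\le B\mu_k$ for all $k$. The *reference field* $\zeta$ has independent centered stationary Gaussian channels, each with spectrum exactly $\mu_k$.

Examples are periodic Matérn and squared-exponential fields with correlation length $\ell\ge1/N$, and white noise on the grid with $\ell=1/N$. For $r\ge1$, at most $(3r/\ell)^d$ frequencies satisfy $|k|\le r/\ell$. Summing over dyadic shells gives

$$\sum_{1+\ell|k|\ge r}\mu_k\le Cr^{-2s}.\tag{1}$$

**Definition 3 (Loss and Rademacher complexity).** Let $S=\{(a_i,u_i)\}_{i\le m}$ be drawn i.i.d. from $\mathcal D$. Define

$$\mathcal L_S(h)=\frac1m\sum_i\|h(a_i)-u_i\|^2,\qquad\mathcal L_{\mathcal D}(h)=\mathbb E\|h(a)-u\|^2.$$

With independent uniform signs $\epsilon_i$, put

$$\mathcal R_m=\mathbb E\sup_{h\in\mathcal H}\Big|\frac1m\sum_i\epsilon_i\|h(a_i)-u_i\|^2\Big|.$$

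## 3 Generalization bound for FNOs

### 3.1 Mathematical Setup

The induction needs a family of networks that is closed under products and differentiation.

**Definition 4 (Schemes and trajectories).** A smooth map $\phi$ between Euclidean spaces is *tempered* if, for some $q$, we have $|\nabla^j\phi(y)|\le C_j(1+|y|)^q$ for all $j\ge0$. A *scheme* $F$ is a list of tempered maps $\phi_1,\dots,\phi_L$, together with fixed channel numbers. Its *weights* are lists $\theta=(T_1,\dots,T_L)$ of multipliers of norm at most one.

A *trajectory* is any tuple $(w_0,\dots,w_L)$ of fields, or of batches, with these channel numbers. Its *height* is $\max_t\|w_t\|_\infty$. Its *defect* for weights $\theta$ and input $z$ is

$$\|w_0-z\|+\sum_{t=1}^L\|w_t-T_t\phi_t(w_{t-1})\|.$$

The *exact* trajectory is the one with defect zero. For $M\ge1$, let $\operatorname{def}_M(\theta,z)$ be the least defect of a trajectory of height at most $M$, and put

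$$\Delta_M(F,z)=\sup_\theta\operatorname{def}_M(\theta,z).$$

Both quantities are 1-Lipschitz in $z$. They measure how much of the input can be focused into large values.

**Definition 5 (Clipped networks).** Fix a smooth $\chi:\mathbb R\to[-2,2]$ with bounded derivatives and $\chi(y)=y$ on $[-1,1]$. Put $\phi^M(y)=\phi(M\chi(y/M))$, with $\chi$ applied coordinatewise, and

$$f^M_\theta(z)=T_L\phi_L^M(\cdots T_1\phi_1^M(z)).$$

Let $E$ be an $m\times m$ matrix of independent uniform signs, independent of all data. Let $E_l$ be the operator that multiplies the $i$th field of a batch by $E_{il}$. For a list of weights $\pi=(\theta_1,\dots,\theta_m)$, define

$$g^M_\pi(z)=\frac1m\sum_{l=1}^mE_lf^M_{\theta_l}(z),\qquad X_M(F,z)=\sup_\pi\|g_\pi^M(z)\|.$$

The map $\phi^M$ and its first two derivatives are bounded by $CM^C$. Hence $f^M_\theta$ and $X_M$ are bounded by $CM^C$ in norm and are $CM^C$-Lipschitz in $z$.

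**Conventions.** Constants may depend on the scheme and on $d,s,\delta$. They never depend on $m,M,N,\ell$, the weights or the data. A quantity is *negligible* if it is at most $C_AM^{-A}$ for every $A$.

We write $U\lessapprox V$ if there is an exponent $c$ such that, for every $\eta>0$,

$$U\le C_\eta M^cV\qquad\text{whenever }M\ge m^\eta.$$

The exponent $c$ must not depend on $\eta$. Thus $\log m\lessapprox1$, and negligible quantities are $\lessapprox1/m$.

If $V$ does not depend on $M$ and $c'\ge1$ is fixed, then $U(M^{c'})\lessapprox V$ implies $U(M)\lessapprox V$. We call this a *change of level*.

### 3.2 Main Results

We first record the known results that we use.

**Lemma 1 (Standard tools).** Let $Z,Z'$ be independent standard Gaussian vectors, and let $\Phi_1,\dots,\Phi_n$ be $K$-Lipschitz functions.

(a) We have $\big\|\max_j|\Phi_j(Z)-\mathbb E\Phi_j(Z)|\big\|_{L^p}\le C_pK\sqrt{\log 2n}$.

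(b) If the $\Phi_j$ are continuously differentiable, then
$$\mathbb E\max_j\big(\Phi_j(Z)-\mathbb E\Phi_j(Z)\big)\le2\,\mathbb E\max_j\langle\nabla\Phi_j(Z),Z'\rangle.$$

(c) The Wick product $:\!\xi_1\cdots\xi_n\!:$ of centered jointly Gaussian variables is the projection of their product onto the $n$th Wiener chaos. It is multilinear. A product of two Wick products is a sum over partial matchings between the two lists. Each matched pair contributes a factor $\mathbb E\xi\xi'$, and the unmatched variables form a Wick product. Gaussian polynomials of degree at most $n$ satisfy $\|\cdot\|_{L^p}\le C_{n,p}\|\cdot\|_{L^2}$.

(d) A convex combination of Hilbert space vectors of norm at most $Y$ is within $Y/\sqrt\nu$ of an average of $\nu$ of them, with repetitions allowed. For matrices with at most $n$ rows and columns, the same holds in operator norm with error $CY\sqrt{\log(2n)/\nu}$.

Part (a) is Gaussian concentration with a union bound (Vershynin, 2018). Part (b) is the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2). For (c), see Janson (1997, Chapters 3 and 5). Part (d) is Maurey's sampling argument, combined in the matrix case with symmetrization and Tropp (2015, Theorem 4.1.1).

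**Lemma 2 (Stability and truncation).**

(a) Let $(w_t)$ have height at most $M$ and defect $\kappa$ for $(\theta,z)$. Suppose that $K\ge1$ and that maps $\psi_t$ satisfy
$$|\psi_t(y)-\phi_t(y')|\le K|y-y'|\qquad\text{for all }y\text{ and all }\|y'\|_\infty\le M.$$
Then $\tilde w_0=z$ and $\tilde w_t=T_t\psi_t(\tilde w_{t-1})$ satisfy $\|\tilde w_t-w_t\|\le K^L\kappa$.

In particular, $\|f_\theta^M(z)-w_L\|\le CM^C\kappa$. Two trajectories of height at most $M$ for the same $(\theta,z)$ differ by at most $CM^C$ times the sum of their defects.

(b) Suppose that every entry of a random field or batch $w$ has $L^p$ norm at most $C_pM^c$, for all $p$. Let $\bar w$ be obtained by cutting the entries off at $\pm M^{c+1}$. Then $\mathbb E\|\phi(w)-\phi(\bar w)\|^2$ is negligible for every tempered $\phi$.

*Proof.* For (a), iterate
$$\|\tilde w_t-w_t\|\le K\|\tilde w_{t-1}-w_{t-1}\|+\|w_t-T_t\phi_t(w_{t-1})\|.$$
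The particular cases follow by taking $\psi_t=\phi_t^M$.

For (b), the two values at a given point differ with probability at most $C_pM^{-p}$. Both have $L^4$ norm at most $CM^C$, so the Cauchy–Schwarz inequality gives the claim. ∎

The next lemma says that weights fixed in advance do not focus a Gaussian field.

**Lemma 3 (Moments for fixed weights).** Let $\zeta$ be the reference field, or its restriction to the frequencies $1+\ell|k|<r$. For every scheme and every $p<\infty$, the exact trajectory satisfies $\|w_t(x)\|_{L^p}\le C_p$, uniformly in $\theta$ and $r$.

*Proof.* We use induction on $L$, simultaneously for all schemes and channel numbers. The case $L=0$ follows from (1). For the inductive step put $v=\phi_L(w_{L-1})$, so that $w_L=T_Lv$. All moments of $v(x)$ are bounded. Every field below is a translation-equivariant function of the input, and is therefore stationary.

*Step 1: $v$ is close to a Lipschitz function of $\zeta$.* Let $v^M$ be computed like $v$, with each $\phi_t$ replaced by $\phi_t^M$. It is $CM^C$-Lipschitz in $\zeta$. By the inductive hypothesis and Lemma 2(b), cutting $w_0,\dots,w_{L-1}$ off at $\pm M$ gives a trajectory whose defect is negligible in mean square. Both parts of Lemma 2 then show that $\mathbb E\|v-v^M\|^2$ is negligible.

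*Step 2: $v$ is close to a polynomial in $\zeta$.* Let $v=\sum_jv_j$ be the Wiener chaos decomposition. Take an independent copy $\zeta'$, and let $y(\alpha)$ be the value of $v(x)$ on the input $\zeta\cos\alpha+\zeta'\sin\alpha$.

By the chain rule, the derivatives of $w_1,\dots,w_{L-1}$ at $\alpha=0$, up to order $n$, are computed by a scheme of length $L-1$ with input $(\zeta,\zeta')$. The derivative $y^{(n)}(0)$ is a tempered function of the last entry of its exact trajectory. Hence $\mathbb E|y^{(n)}(0)|^2\le C_n$.

The process $y$ is smooth, periodic and stationary. By Mehler's formula its covariance is $\sum_j\mathbb E\|v_j\|^2\cos^j\alpha$. Since $\cos^j\alpha=\mathbb Ee^{\mathrm i\alpha(\epsilon_1+\dots+\epsilon_j)}$, Parseval's identity gives
$$\mathbb E|y^{(n)}(0)|^2=\sum_j\mathbb E\|v_j\|^2\,\mathbb E(\epsilon_1+\dots+\epsilon_j)^{2n}\ge\sum_jj^n\,\mathbb E\|v_j\|^2.$$
Thus $v_{>M}=\sum_{j>M}v_j$ is negligible in mean square.

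*Step 3: summation over scales.* Let $\mathbb E_j$ be conditional expectation given the modes with $1+\ell|k|<2^j$, and put $\mathbb D_j=\mathbb E_j-\mathbb E_{j-1}$ for $j\ge1$. Let $\Pi_j$ be the projection onto bandwidth $M2^j/\ell$.

The field $\mathbb D_j(v-v_{>M})$ is a polynomial of degree at most $M$ in the variables $\hat\zeta(k)e_k(x)$ with $|k|<2^j/\ell$. It is therefore fixed by $\Pi_j$. With $U=\sum_j\mathbb D_j\Pi_jT_Lv^M$, we obtain
$$w_L-\mathbb Ew_L-U=\sum_jT_L\big[(I-\Pi_j)\mathbb D_jv_{>M}+\Pi_j\mathbb D_j(v-v^M)\big].$$
The summands are martingale differences. So the mean square of the sum is at most $\mathbb E\|v_{>M}\|^2+\mathbb E\|v-v^M\|^2$, which is negligible. By stationarity the same holds at each point $x$.

For every field $y$ we have $|(\Pi_jy)(x)|\le(3M2^j/\ell)^{d/2}\|y\|$. On the $j$th dyadic shell, $\mu_k^{1/2}\le C\ell^{d/2}2^{-j(d/2+s)}$. Hence $(\Pi_jT_Lv^M)(x)$ is $CM^c2^{-js}$-Lipschitz in the standard Gaussian coordinates of that shell. Lemma 1(a), summed over $j$, gives $\|U(x)\|_{L^p}\le C_pM^c$, with $c$ independent of $p$.

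It follows that $\mathbb P(|w_L(x)-\mathbb Ew_L(x)|>2M^{c+1})$ is negligible. This holds for all $M\ge1$, and $|\mathbb Ew_L(x)|^2\le\mathbb E\|v\|^2\le C$. Therefore all moments are bounded. ∎

A trajectory of small height cannot move much energy to high frequencies. This limits the number of weights that matter.

**Lemma 4 (A finite set of weights).** For every scheme and every $\Lambda\ge1$, there are $\Omega\lessapprox\Lambda$ and a finite set $\Theta$ of weights with the following properties.

1. We have $\log|\Theta|\lessapprox\Lambda^d$, and all symbols in $\Theta$ vanish for $|k|>\Omega$.
2. Every $\theta$ has a partner $\theta'\in\Theta$ such that, on any input of bandwidth $\Lambda$, a trajectory of height at most $M$ with defect $\kappa$ for one of $\theta,\theta'$ has defect $\lessapprox\kappa+1/m$ for the other.

*Proof.* Put $\Omega_0=\lceil\Lambda\rceil$, $\Omega_t=3\lceil M^2\rceil\Omega_{t-1}$ and $\Omega=\Omega_L$. We claim that a trajectory of height at most $M$ and defect $\kappa$, for any weights, satisfies
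$$\|\Pi_{>\Omega_t}\phi_t(w_{t-1})\|+\|\Pi_{>\Omega_t}w_t\|\lessapprox\kappa+1/m.\tag{2}$$
We use induction on $t$, starting from $\|\Pi_{>\Omega_0}w_0\|\le\kappa$.

Let $\Gamma=\{|k|\le\Omega_{t-1}\}$, and let $V$ be the de la Vallée Poussin multiplier with symbol $|\Gamma|^{-1}1_\Gamma*1_{\Gamma+\Gamma}$. This symbol lies in $[0,1]$, equals one on $\Gamma$, and vanishes for $|k|>3\Omega_{t-1}$. By Cauchy–Schwarz, its kernel has mean absolute value at most $(|\Gamma+\Gamma|/|\Gamma|)^{1/2}\le2^d$. Hence
$$\|Vw_{t-1}\|_\infty\le2^dM,\qquad\|Vw_{t-1}-w_{t-1}\|\lessapprox\kappa+1/m.$$

By Jackson's theorem (Timan, 1963), a $C^A$ function on the unit cube is within $C_An^{-A}$ times its $C^A$ norm of a polynomial of degree $n$. After rescaling, $\phi_t$ is within $C_AM^{q-A}$ of a polynomial of degree $\lceil M^2\rceil$ on the cube $\|y\|_\infty\le2^dM$. This polynomial, applied to $Vw_{t-1}$, has bandwidth $\Omega_t$. That bounds the first term of (2). The second term exceeds the first by at most $\kappa$.

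The weights with symbols supported on $|k|\le\Omega$ form the unit ball of a normed space of dimension at most $C\Omega^d$, under the norm $\max_t\|T_t\|$. Let $\Theta$ be a $1/m$-net of this ball with $\log|\Theta|\le C\Omega^d\log(3m)$. Let $\theta'$ approximate the restriction of $\theta$ to $|k|\le\Omega$. Then (2) gives $\|(T_t-T'_t)\phi_t(w_{t-1})\|\lessapprox\kappa+1/m$. ∎

The following lemma is the main step. It expresses an average over a shell of small amplitude in terms of networks that do not see that shell.

**Lemma 5 (Averaging over a shell).** Fix $\beta,C_0>0$ and put $\lambda=C_0m^{-\beta}$. Let $\xi$ be a batch of independent reference fields, restricted to a symmetric set of frequencies, with $\mathbb E|\xi_i(x)|^2\le\lambda^2$.

For every scheme $F$ there are an exponent $c\ge1$ and a finite family $\mathcal F$ of schemes, independent of $m,M,N,\ell$ and the frequency set, with the following property. For every fixed batch $z$ and sign matrix $E$, put $\Delta=1/m+\sum_{F'\in\mathcal F}\Delta_M(F',z)$. Then
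$$\sup_\theta\mathbb E_\xi\operatorname{def}_{M^c}(\theta,z+\xi)\lessapprox\Delta,\tag{3}$$
$$\sup_\pi\big(\mathbb E_\xi\|g_\pi^{M^c}(z+\xi)\|^2\big)^{1/2}\lessapprox\Delta+\sum_{F'\in\mathcal F}X_M(F',z).\tag{4}$$

*Proof.* We start with $\mathcal F=\{F\}$ and enlarge $\mathcal F$ and the constants a bounded number of times. The enlargements depend only on $F$ and $\beta$, and $\Delta$ always refers to the final family.

*Step 1: simple batches.* Call a trajectory on the input $z$ *good* if it has height at most $CM^C$ and defect at most $CM^C\Delta$, for some scheme in $\mathcal F$ and some weights. Call a complex scalar batch $b$ *simple* if, viewed as two real channels, it is the last entry of a good trajectory.

For every scheme in $\mathcal F$ and all weights, there is a trajectory of height at most $M$ and defect at most $\Delta$. Comparing with it by Lemma 2(a), we see that a simple batch satisfies
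$$\|b-f^M_\theta(z)\|\lessapprox\Delta\tag{5}$$
for its own scheme and weights. After enlarging $\mathcal F$, we have three closure properties.

(i) A tempered scalar function of an entry of a good trajectory is simple. To see this, stop the trajectory at that entry and append one layer.

(ii) A product of two simple batches is simple. Run the two schemes side by side with block-diagonal weights, pad the shorter one with identity layers, and append the product. Using the first trajectory's $w_0$ for both adds at most $CM^C\Delta$ to the defect.

(iii) If $b$ is simple and $T$ is a complex scalar multiplier of norm at most one, then $Tb$ is within $CM^C\Delta$ of a simple batch. Append a layer with the identity map and weight $T$. Take a trajectory of height at most $M$ and defect at most $\Delta$ for the longer scheme. By Lemma 2(a), its next-to-last entry is close to $b$, so its last entry is close to $Tb$.

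A *coefficient* is a linear combination $\sum_jt_jb_j$ of simple batches with $\sum_j|t_j|\le C$. The number of terms is unrestricted.

*Step 2: expansions.* Let $\alpha=(k,\iota)$ range over the frequencies and channels of $\xi$, and write $-\alpha=(-k,\iota)$. Put
$$\xi_\alpha(i,x)=\lambda^{-1}\hat\xi_{i,\iota}(k)e_k(x),\qquad p_\alpha=\mu_k/\lambda^2.$$
Then $\sum_\alpha p_\alpha\le1$ and $\overline{\xi_\alpha}=\xi_{-\alpha}$. At each $(i,x)$ we have $\mathbb E\xi_\alpha\xi_{\alpha'}=p_\alpha1_{\alpha'=-\alpha}$.

An *expansion* is a random batch
$$W=\sum_{n\le C}\ \sum_{\alpha_1,\dots,\alpha_n}b_{\alpha_1\dots\alpha_n}:\!\xi_{\alpha_1}\cdots\xi_{\alpha_n}\!:$$
in which each $b_{\alpha_1\dots\alpha_n}$ is a coefficient. For any deterministic batches $b_{\alpha_1\dots\alpha_n}$, Lemma 1(c) and Cauchy–Schwarz give
$$\mathbb E_\xi|W(i,x)|^2\le\sum_nn!\sum_{\alpha_1,\dots,\alpha_n}p_{\alpha_1}\cdots p_{\alpha_n}|b_{\alpha_1\dots\alpha_n}(i,x)|^2.\tag{6}$$
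Thus the entries of an expansion have $L^p$ norm at most $C_pM^C$, with an exponent independent of $p$.

Sums and conjugates of expansions are expansions. So are products, by (ii) and Lemma 1(c). Indeed, each matched pair produces a sum with the weights $p_\alpha$, whose total is at most one.

Now let $T$ be a scalar multiplier of norm at most one. As a function of $x$, each Wick product above is a random multiple of $e_{k'}$, where $k'$ is the sum of its frequencies. Moreover,
$$T(be_{k'})=e_{k'}\,T^{(k')}b,$$
where $T^{(k')}$ has symbol $\hat T(\cdot+k')$ and again has norm at most one. By (iii) and (6), $TW$ is at root mean square distance $\lessapprox\Delta$ from an expansion. The shift $k'$ changes only the weights, so no new scheme is needed for each frequency.

The same statements hold for vector-valued expansions and matrix multipliers, entry by entry. If $TW$ is real, we take the real part of its approximation.

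*Step 3: propagation through the layers.* Fix $\theta$ and a trajectory $(w_t)$ of $F$ on $z$, of height at most $M$ and defect at most $\Delta$. We construct real expansions $W_t$, starting from $W_0=\xi/\lambda$.

Choose an integer $r\ge1/\beta$ and put
$$U_t=\sum_{n=1}^r\frac{\lambda^{n-1}}{n!}\nabla^n\phi_t(w_{t-1})[W_{t-1},\dots,W_{t-1}].$$
This is an expansion by (i) and Step 2. Taylor's formula gives, pointwise,
$$|\phi_t(w_{t-1}+\lambda W_{t-1})-\phi_t(w_{t-1})-\lambda U_t|\le C\lambda^{r+1}(M+|W_{t-1}|)^C.$$
The right side has $L^2$ norm $\lessapprox1/m$.

Let $W_t$ be an expansion approximating $T_tU_t$. Then $V_t=w_t+\lambda W_t$ is a trajectory for $(\theta,z+\xi)$ whose defect has $L^2$ norm $\lessapprox\Delta$. For a suitable $c$, its entries have $L^p$ norm at most $C_pM^{c-1}$. Cutting it off at $\pm M^c$ and using Lemma 2(b) proves (3).

*Step 4: signed averages.* By Lemma 2, $f_\theta^{M^c}(z+\xi)$ is at root mean square distance $\lessapprox\Delta$ from the expansion $V_L$. Apply this to each $\theta_l$, and use (6) for the signed average of the resulting expansions. The left side of (4) is then
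$$\lessapprox\Delta+\sup\Big\|\frac1m\sum_lE_lb_l\Big\|,$$
where the supremum runs over coefficients $b_1,\dots,b_m$.

By convexity, we may take each $b_l$ to be a bounded multiple of one simple batch. Replace that batch by a clipped network using (5), and absorb the normalized scalar into its last weight. Finally, group the indices $l$ by scheme. Each group contributes at most $CX_M(F',z)$, since the missing indices can be assigned the zero network. This proves (4). ∎

**Frequency shells.** Fix $0<\delta<1/2$ and put
$$\rho=m^{\delta/(2d)},\qquad\gamma_0=m^{-1/2+\delta/4},\qquad\gamma=m^{-1/2+\delta/2}\sqrt{\log(2/\ell)}.$$
From now on, $\zeta$ is a batch of independent reference fields. Let $z_j$ be its restriction to $1+\ell|k|<\rho^j$, so that $z_0=0$.

For a fixed $j\ge1$, write $z_j=z_{j-1}+\xi$. The shell $\xi$ is independent of $z_{j-1}$. It is the image of a standard Gaussian vector under a linear map of norm at most
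$$\tau=\big(\ell^d\rho^{-(j-1)d}/m\big)^{1/2}.$$
Let $\Theta$ and $\Omega$ be given by Lemma 4 with $\Lambda=\rho^j/\ell$. The concentration of this shell nearly cancels the number of weights:
$$\tau\sqrt{\log(2m|\Theta|)}\lessapprox\tau\Lambda^{d/2}=\gamma_0.\tag{7}$$
For $j\ge2$, Lemma 5 applies to $\xi$ with $\lambda=C\rho^{-s}$, by (1).

**Lemma 6 (Uniform control of focusing).** For every fixed $j\ge1$ and every scheme $F$,
$$\|\Delta_M(F,z_j)\|_{L^2}\lessapprox\gamma_0.$$

*Proof.* We use induction on $j$, simultaneously for all schemes. Lemma 4 gives
$$\Delta_M(F,z_j)\lessapprox1/m+\max_{\theta\in\Theta}\operatorname{def}_M(\theta,z_{j-1}+\xi).$$
Condition on $z_{j-1}$. By Lemma 1(a) and (7), replacing each term of the maximum by its expectation over $\xi$ costs $\lessapprox\gamma_0$ in $L^2$.

For $j=1$, these expectations are negligible by Lemmas 3 and 2(b). For $j\ge2$, their maximum has $L^2$ norm $\lessapprox\gamma_0$, by (3), the inductive hypothesis and a change of level. ∎

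**Lemma 7 (Signed averages).** For every fixed $j\ge1$ and every scheme $F$,
$$\|X_M(F,z_j)\|_{L^2}\lessapprox\gamma.$$

*Proof.* We again use induction on $j$. Write $X=X_M(F,z_j)$ and $x(F)=\|X\|_{L^2}$. Abbreviate $f_\theta=f_\theta^M(z_j)$ and $g_\pi=g_\pi^M(z_j)$. By Lemmas 2, 4 and 6, restricting $\pi$ to $\Theta^m$ changes $X$ by $\lessapprox\gamma_0$ in $L^2$. All maxima below are taken over $\Theta$ or $\Theta^m$.

*Step 1: the average over the shell.* We claim that
$$\mathbb E\max_\pi\mathbb E_\xi\|g_\pi\|^2\lessapprox\gamma^2.\tag{8}$$
For $j\ge2$, this follows from (4), Lemma 6, the inductive hypothesis and a change of level.

For $j=1$, regard each $f^M_{\theta_l}$ as a vector in the Hilbert space $\mathcal K$ of square-integrable field-valued functions of one Gaussian input. Since the samples have the same law,
$$\mathbb E_\xi\|g_\pi\|^2=\frac1m\sum_i\Big\|\frac1m\sum_lE_{il}f^M_{\theta_l}\Big\|_{\mathcal K}^2\lessapprox\frac{\|E\|_{\mathrm{op}}^2}{m^2}.$$
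Now use $\mathbb E\|E\|_{\mathrm{op}}^2\le Cm$ (Vershynin, 2018, Theorem 4.4.5).

*Step 2: the fluctuation.* Let $J_\theta$ be the derivative of $f^M_\theta$ at $z_j$, as a map from batches of bandwidth $\Lambda$ to batches of bandwidth $\Omega$. It has norm $\lessapprox1$ and commutes with every $E_l$. Put
$$A_\pi=\frac1m\sum_lE_lJ_{\theta_l},\qquad Y=\max_{\pi,\theta}\|A_\pi^*f_\theta\|,\qquad R=\sqrt{\log(2/\ell)}\,X+Y.$$
Let $\xi'$ be an independent copy of $\xi$. Lemma 1(b), conditionally on $z_{j-1}$ and $E$, gives
$$\mathbb E\max_\pi\big(\|g_\pi\|^2-\mathbb E_\xi\|g_\pi\|^2\big)\le4\,\mathbb E\max_\pi\langle A_\pi^*g_\pi,\xi'\rangle.\tag{9}$$

Fix $z_j$ and $E$. We cover the set $\{A_\pi^*g_\pi\}$ in two stages.

The matrices $J_\theta$ have at most $Cm\Omega^d$ rows and columns, and the logarithm of this number is $\lessapprox\log(2/\ell)$. By Lemma 1(d), the operators $A_\pi$ are covered by $(m|\Theta|)^\nu$ balls of radius $\lessapprox\sqrt{\log(2/\ell)/\nu}$. Choose one operator $A_{\pi'}$ from each ball that contains one. Every $\pi$ then has a representative $\pi'$ with
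$$\|A_\pi^*g_\pi-A_{\pi'}^*g_\pi\|\lessapprox X\sqrt{\log(2/\ell)/\nu}.$$

Next, $A_{\pi'}^*g_\pi$ is an average of vectors $E_lA_{\pi'}^*f_\theta$. These have norm at most $Y$, because $\pi'$ itself belongs to $\Theta^m$. Applying Lemma 1(d) again covers $\{A_\pi^*g_\pi\}$ by $(m|\Theta|)^{2\nu}$ balls of radius $\lessapprox R/\sqrt\nu$. The centers have norm at most $Y$.

Chain these covers for $\nu=1,2,4,\dots$, stopping when $\nu\ge m$. Between the covers for $\nu$ and $2\nu$, there are at most $(m|\Theta|)^{6\nu}$ increments, each of norm $\lessapprox R/\sqrt\nu$. By Lemma 1(a) and (7), each of the $O(\log m)$ stages, including the first cover, contributes $\lessapprox\gamma_0R$. The final remainder contributes $\lessapprox Rm^{-1/2}\mathbb E\|\xi'\|$. Therefore
$$\mathbb E_{\xi'}\max_\pi\langle A_\pi^*g_\pi,\xi'\rangle\lessapprox\gamma_0R.\tag{10}$$

*Step 3: $Y$ is controlled by another scheme.* Let $\tilde w_t$ be the intermediate batches of the clipped network with weights $\theta_l=(T_1,\dots,T_L)$. Then
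$$J_{\theta_l}^*f_\theta=\Pi_{\le\Lambda}\,\nabla\phi_1^M(\tilde w_0)^\top T_1^*\cdots\nabla\phi_L^M(\tilde w_{L-1})^\top T_L^*f_\theta.$$
Define a scheme $F'$ as follows. It runs two copies of $F$ side by side and stores the intermediate values of the first copy in extra channels. It then performs the backward pass, using the tempered maps $(w,y)\mapsto\nabla\phi_t(w)^\top y$. This scheme depends only on $F$.

Apart from the final projection, $J_{\theta_l}^*f_\theta$ is computed by $F'$ with each $\phi_t$ replaced by $\phi_t^M$. The replaced maps satisfy the hypothesis of Lemma 2(a) with $K\le CM^C$. Indeed, for $\|w'\|_\infty\le M$,
$$|\nabla\phi_t^M(w)^\top y-\nabla\phi_t(w')^\top y'|\le CM^C\big(|y-y'|+|y'|\,|w-w'|\big).$$
So this computation differs from a clipped network of $F'$ by $\lessapprox\Delta_M(F',z_j)$. Since $A_\pi^*f_\theta=\frac1m\sum_lE_lJ_{\theta_l}^*f_\theta$, we get
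$$Y\lessapprox X_M(F',z_j)+\Delta_M(F',z_j).$$

*Step 4: iteration.* Combining this with (8)–(10) and Lemma 6 gives
$$x(F)^2\lessapprox\gamma^2+\gamma\,x(F)+m^{-\delta/4}\gamma\,x(F').$$
Hence $x(F)\lessapprox\gamma+m^{-\delta/4}x(F')$. This holds for every scheme. Iterate it $\lceil2/\delta\rceil$ times, and use the trivial bound $x\lessapprox1$ for the last scheme. We obtain $x(F)\lessapprox\gamma+m^{-1/2}\lessapprox\gamma$. ∎

We can now prove the main result.

**Theorem 1 (Rademacher complexity on Gaussian random fields).** Let $\mathcal D$ be any distribution of pairs $(a,u)$ such that $a$ is admissible and $\mathbb E\|u\|^4\le B^4$. For every $\delta>0$,
$$\mathcal R_m\le C\,m^{-1/2+\delta}\sqrt{\log(2/\ell)}.$$
The constant depends only on $\delta,d,s,\sigma,B,D,H,d_a,d_u$. In particular, it is independent of $N$, $\ell$ and the number of modes.

*Proof.* We may assume that $\delta<1/2$. Choose a fixed $j$ with $\rho^{-2sj}\le1/m$. By (1), $\mathbb E\|\zeta-z_j\|^2\le C/m$. Since $\Delta_M$ and $X_M$ are Lipschitz, Lemmas 6 and 7 hold with $\zeta$ in place of $z_j$.

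Let $T_0$ have symbol $\big(\mathbb E[\hat a(k)\hat a(k)^*]/\mu_k\big)^{1/2}$. Then $\|T_0\|\le\sqrt B$, and $T_0\zeta_i$ has the law of $a_i$. After enlarging the probability space, we may assume that $a_i=T_0\zeta_i$ and that the pairs $(\zeta_i,u_i)$ are i.i.d.

Let $F$ be the scheme with $\phi_1(y)=K(y,1)$ and $\phi_t(y)=K(\sigma(y),1)$ for $2\le t\le D+1$, where $K=K(B)$ is large. These maps are tempered and globally Lipschitz. For $h\in\mathcal H$, the batch $h(a)$ is the last entry of the exact trajectory on $\zeta$ with weights
$$\theta=K^{-1}\big((T_1PT_0,b_1),(T_2,b_2),\dots,(T_D,b_D),(Q,0)\big).$$
Let $F^+$ be $F$ followed by $y\mapsto|y|^2$. Put $\theta^+=(\theta,I)$ and $\Delta=\Delta_M(F^+,\zeta)$.

Take a trajectory for $\theta^+$ of height at most $M$ and defect at most $\Delta$. Let $w$ be its next-to-last entry. Lemma 2(a) gives
$$\|h(a)-w\|+\|f^M_\theta(\zeta)-w\|+\big\|f^M_{\theta^+}(\zeta)-|w|^2\big\|\lessapprox\Delta.$$
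Taking $\epsilon_i=E_{i1}$ and expanding the square, we find that $\frac1m\sum_i\epsilon_i\|h(a_i)-u_i\|^2$ equals
$$\langle1,E_1f^M_{\theta^+}(\zeta)\rangle-2\langle u,E_1f^M_\theta(\zeta)\rangle+\frac1m\sum_i\epsilon_i\|u_i\|^2,$$
up to an error $\lessapprox\Delta(1+\Delta+\|u\|)$ that is uniform in $h$. By Lemma 6, the expected error is $\lessapprox\gamma_0$. The last term has expected absolute value at most $B^2m^{-1/2}$.

The columns of $E$ have the same law and are independent of $(\zeta,u)$. The clipped networks are closed under negation. Consequently,
$$\mathbb E\sup_\theta|\langle u,E_1f_\theta^M(\zeta)\rangle|=\mathbb E\,\frac1m\sum_l\sup_\theta\langle u,E_lf_\theta^M(\zeta)\rangle=\mathbb E\sup_\pi\langle u,g_\pi^M(\zeta)\rangle\le B\,\|X_M(F,\zeta)\|_{L^2}.$$
The first term is treated in the same way, with $1$ and $F^+$ in place of $u$ and $F$.

Lemma 7 now gives $\mathcal R_m\le C_\eta M^c\gamma$ for all $M\ge m^\eta$, with $c\ge1$ independent of $\eta$. Take $\eta=\delta/(2c)$ and $M=m^\eta$. ∎

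**Theorem 2 (Generalization error bound).** Under the assumptions of Theorem 1,
$$\mathbb E\sup_{h\in\mathcal H}|\mathcal L_{\mathcal D}(h)-\mathcal L_S(h)|\le C\,m^{-1/2+\delta}\sqrt{\log(2/\ell)}.$$
If $h^\star$ minimizes $\mathcal L_S$ over $\mathcal H$, then $\mathbb E\mathcal L_{\mathcal D}(h^\star)-\inf_{\mathcal H}\mathcal L_{\mathcal D}$ satisfies the same bound.

*Proof.* By symmetrization, the left side is at most $2\mathcal R_m$. The excess risk of $h^\star$ is at most twice the supremum. ∎

For nonsmooth activations, the nearly logarithmic dependence on the volume survives.

**Corollary 1 (Lipschitz activations).** Suppose that $\sigma$ is only Lipschitz, as ReLU is. For all $\kappa,\delta'>0$, there is a constant $C$, independent of $N$, $\ell$ and the number of modes, such that $m\ge C\log^{1+\delta'}(2/\ell)$ implies
$$\mathbb E\sup_{h\in\mathcal H}|\mathcal L_{\mathcal D}(h)-\mathcal L_S(h)|\le\kappa.$$

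*Proof.* Let $\tilde\sigma$ be a mollification of $\sigma$, and let $\tilde h$ be $h$ with this activation. Then $\|h(a)-\tilde h(a)\|\le C\sup|\sigma-\tilde\sigma|$ and $\|h(a)\|\le C(1+\|a\|)$. A sufficiently fine mollification therefore changes the expected supremum by at most $\kappa/2$. Apply Theorem 2 to $\tilde\sigma$, with $(1-2\delta)^{-1}=1+\delta'$. ∎

## 4 Examples and lower bounds

We compare two input laws with the same covariance.

**Data specification.** Take $d_a=d_u=1$, $H\ge2$, $B\ge2$ and $N\ge1/\ell$. Then $\bar\mu=\sum_k\mu_k$ lies between two positive constants depending only on $d$ and $s$.

Let $\sigma$ be GeLU, so that $\sigma(y)-\sigma(-y)=y$. Then $\mathcal H$ contains every scalar multiplier $T$ of norm at most one. The first layer forms $(\sigma(Ta),\sigma(-Ta))$, later layers reproduce this pair from its difference, and $Q$ takes the difference.

The first law is the scalar reference field. For the second, draw $k$ with probability $\mu_k/\bar\mu$, draw an independent uniform phase $\omega$, and put
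$$a(x)=\sqrt{2\bar\mu}\,\cos(2\pi k\cdot x/N+\omega).\tag{11}$$
This field is bounded, centered and stationary. Its covariance is $\sum_k\mu_ke_k(x-x')$, the same as that of the reference field.

**Dependency on $m$.** The exponent in Theorem 2 cannot be improved.

**Theorem 3.** If $a$ is the reference field and $u=0$, then
$$\mathbb E\sup_{h\in\mathcal H}\big(\mathcal L_{\mathcal D}(h)-\mathcal L_S(h)\big)\ge c\,m^{-1/2},$$
where $c=c(d,s)>0$.

*Proof.* Put $\tilde\mu_k=\frac1m\sum_i|\hat a_i(k)|^2$, and take the multiplier with symbol $1_{\tilde\mu_k<\mu_k}$. Its generalization error is $\sum_k(\mu_k-\tilde\mu_k)_+$. Each ratio $\tilde\mu_k/\mu_k$ is a normalized chi-square variable with $m$ or $2m$ degrees of freedom. Hence $\mathbb E(\mu_k-\tilde\mu_k)_+\ge c\mu_km^{-1/2}$. Sum over $k$. ∎

**Dependency on the input law.** For the second law, no learning rule is free of the roughness and the volume.

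**Theorem 4.** Let $a$ have the law (11), and let $N$ be sufficiently large in terms of $m$ and $\ell$. For every learning rule $S\mapsto\hat h$, there is $T\in\mathcal H$ such that the noiseless labels $u=Ta$ give
$$\mathbb E\mathcal L_{\mathcal D}(\hat h)\ge c\,\min\big\{1,(m\ell^d)^{-2s/(d+2s)}\big\},$$
where $c=c(d,s)>0$.

*Proof.* Give $T$ an independent uniform sign on each pair $\{k,-k\}$. If the pair of a test input does not occur in $S$, then its sign is independent of the prediction. The loss, averaged over that sign, is at least $\|a\|^2$. Hence the risk averaged over $T$ is at least
$$\sum_k\mu_k(1-2\mu_k/\bar\mu)_+^m\ \ge\ \frac12\sum_{k:\ \mu_k\le\bar\mu/(4m)}\mu_k.$$
Put $r=\max\{1,(4m\ell^d/\bar\mu)^{1/(d+2s)}\}$. Every $k$ with $r/\ell\le|k|\le3r/\ell$ occurs in the last sum. For $N\ge7r/\ell$, there are at least $(r/\ell)^d$ such frequencies, each with $\mu_k\ge\ell^d(4r)^{-d-2s}$. The average risk is therefore at least $cr^{-2s}$, and some $T$ has at least this risk. ∎

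An empirical risk minimizer has zero training loss in this example, so the same lower bound holds for its generalization error. For $s<d/2$, it is polynomially larger than the bound of Theorem 2. For every $s$, it stays above a constant as long as $m\le\ell^{-d}$.

## 5 Conclusion

On Gaussian random fields, deep FNOs with smooth activations generalize at the rate $m^{-1/2+o(1)}$, whatever the number of modes and the resolution. Roughness and dimension affect only the constant, and the volume enters through the square root of its logarithm. Two input laws with the same covariance can have different rates. The cost of additional modes therefore depends on the law of the data beyond its spectrum.

The result has several limits. It bounds the estimation error only, and we have not quantified the dependence of the constant on depth, width and the norm bound. The proof uses translation invariance of the layers, so it does not cover positional encodings or dense spatial layers. We do not know whether the exponent $1/2$ holds for ReLU, or whether the factor $\sqrt{\log(2/\ell)}$ can be removed.
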